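# A Short Finite Time Analysis of Temporal Difference Learning With Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference learning (TD) estimates a value function from one trajectory of a Markov chain. Its iterate is therefore correlated with the data, and its updates are biased. Bhandari, Russo and Singal (2018) controlled this bias for projected TD with linear function approximation and obtained three finite time bounds. We give a *short, self-contained proof* of all three, under the same hypotheses and with slightly smaller constants. The proof charges the bias to the individual past updates and applies the Markov property once to each. It needs no delayed iterate, no coupling lemma and no Poisson equation. The closing sections apply the same argument to TD($\lambda$), to Q-learning for optimal stopping, and to TD without projection.

## 1 Introduction

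TD was introduced by Sutton (1988), and Tsitsiklis and Van Roy (1997) proved its asymptotic convergence under linear function approximation. The main theorem of Bhandari, Russo and Singal (2018, Theorem 3), hereafter BRS, gives finite time bounds for a projected version of TD run along a single trajectory.

With independent data, such bounds follow in a few lines from the usual analysis of stochastic gradient descent (SGD). How much more work does a Markov chain require? We show that one telescoping sum accounts for the dependence.

### 1.1 Contributions

- *A direct bound on the bias:* Lemma 3 gives one estimate, valid at every time and for every step-size sequence. Its proof has no parameter to tune and no cases.
- *The full theorem:* We recover all three parts of Theorem 3 of BRS. Writing $\tau$ for the mixing time, their factors $9+12\tau$, $9+12\tau$ and $9+24\tau$ all become $5+12\tau$.
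- *Short extensions:* The same argument gives their TD($\lambda$) theorem, whose original proof occupies a long appendix, and their Markov chain bounds for optimal stopping.

### 1.2 Related Literature

**Delayed iterates:** BRS replace the iterate $\theta_t$ by $\theta_{t-\tau}$, which is nearly independent of the current state. Duchi et al. (2012) used this device earlier in optimization. The proof in BRS (Lemmas 9–11 and Appendix A) needs a coupling lemma, a Lipschitz estimate, and a separate argument for $t\le\tau$. For decaying step-sizes it also needs a second bias estimate and a split summation involving $\alpha_{t-\tau}$.

Later analyses replace the information-theoretic coupling by ordinary conditioning, but keep the delay and the initial phase (Srikant and Ying, 2019; see also Chen and Maguluri, 2026). The simplest we know is that of Mitra (2024). It treats unprojected TD with a small constant step-size, so it does not contain the theorem of BRS.

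Of the ingredients just listed, our proof keeps only the Lipschitz estimate. We add a short deterministic comparison, needed only to express the bounds through the mixing time used by BRS.

**The Poisson equation:** The other standard method solves a Poisson equation for the noise (Benveniste et al., 1990). Finite time versions include Haque and Maguluri (2024) and Lee and Orabona (2026). One constructs the solution, establishes its regularity in $\theta$, sums by parts, and bounds the terms arising from the endpoints and from changes in step-size. This method is already known to remove the logarithm hidden in the mixing time, so we do not claim that improvement as new. Our argument is related to it, since the same sum of mixing coefficients bounds the Poisson solution, but it requires none of those steps.

**Sums of dependent variables:** The idea behind Lemma 3 comes from limit theory. Rio (1997) bounds the covariance between a function of a partial sum and the next summand by telescoping the function over the earlier summands. We apply this idea to the iterates of TD, and we have not seen it used to prove the bounds of BRS. The other steps are standard and are credited where they occur.

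## 2 Problem formulation

We work in the setting of BRS.

**Markov reward process.** Let $s_0,s_1,\ldots$ be a Markov chain on a finite set $\mathcal S$, with transition matrix $P$ and stationary distribution $\pi$. The discount factor is $\gamma\in[0,1)$, and the rewards satisfy $|\mathcal R(s,s')|\le r_{\max}$. Write
$$q_j=\max_{s\in\mathcal S}\ \tfrac12\sum_{s'\in\mathcal S}\big|P^j(s,s')-\pi(s')\big|\in[0,1]$$
for the total-variation distance from stationarity after $j$ steps.

**Assumption 1.** *The chain starts from $s_0\sim\pi$. For some $m>0$ and $\rho\in(0,1)$, we have $q_j\le m\rho^j$ for all $j\ge0$.*

Define
$$\tau^{\rm mix}(\epsilon)=\min\{j\in\mathbb N_0: m\rho^j\le\epsilon\},\qquad K=\sum_{j\ge0}q_j<\infty .$$

**Value function approximation.** Let $V_\theta(s)=\phi(s)^\top\theta$, where $\phi(s)\in\mathbb R^d$ and $\|\phi(s)\|_2\le1$. Put $\|V\|_D^2=\sum_s\pi(s)V(s)^2$. The matrix $\sum_s\pi(s)\phi(s)\phi(s)^\top$ is assumed to have full rank. Its least eigenvalue $\omega$ lies in $(0,1]$, and
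$$\omega\|\theta\|_2^2\le\|V_\theta\|_D^2\le\|\theta\|_2^2. \tag{1}$$

## 3 Temporal difference learning

The TD error at time $t$ is
$$\delta_t(\theta)=\mathcal R(s_t,s_{t+1})+\gamma V_\theta(s_{t+1})-V_\theta(s_t).$$
Let $\Pi_R$ be the Euclidean projection onto $\Theta_R=\{\theta:\|\theta\|_2\le R\}$. Given a fixed $\theta_0\in\Theta_R$ and deterministic step-sizes $\alpha_t>0$, Projected TD computes
$$\theta_{t+1}=\Pi_R\big(\theta_t+\alpha_t\,\delta_t(\theta_t)\,\phi(s_t)\big),\qquad \bar\theta_T=\frac1T\sum_{t=0}^{T-1}\theta_t. \tag{2}$$
Thus $\theta_t$ is a function of $s_0,\ldots,s_t$. The target is the TD fixed point $\theta^*$, defined by
$$\mathbb E[\delta_t(\theta^*)\phi(s_t)]=0. \tag{3}$$

## 4 Outline of analysis

Section 5 shows that the TD update at a fixed parameter points toward $\theta^*$ on average. Section 6 measures what is lost when the parameter is the random iterate $\theta_t$.

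The update made at step $k$ has size of order $\alpha_k$ and is known at time $k+1$. Given everything known then, the law of $s_t$ is within $q_{t-1-k}$ of $\pi$. That update therefore contributes a bias of order at most $\alpha_kq_{t-1-k}$ at time $t$. Adding these contributions gives the same kind of recursion as for SGD.

## 5 Analysis of the mean update

Let $\xi_t(\theta)=\phi(s_t)^\top(\theta-\theta^*)$. The inner product of the update direction with $\theta-\theta^*$ is $\delta_t(\theta)\xi_t(\theta)$. For fixed $\theta$, set
$$h(\theta,s)=\mathbb E[\delta_t(\theta)\xi_t(\theta)\mid s_t=s],\qquad \bar h(\theta)=\sum_s\pi(s)h(\theta,s).$$
The next inequality is due to Tsitsiklis and Van Roy (1997). We include the argument of BRS.

**Lemma 1.** *For every $\theta$, $\ \bar h(\theta)\le-(1-\gamma)\|V_\theta-V_{\theta^*}\|_D^2$.*

*Proof.* Write $\xi_t=\xi_t(\theta)$, so that $\delta_t(\theta)=\delta_t(\theta^*)+\gamma\xi_{t+1}-\xi_t$. By (3), Cauchy–Schwarz and stationarity,
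$$\bar h(\theta)=\gamma\,\mathbb E[\xi_t\xi_{t+1}]-\mathbb E[\xi_t^2]\le-(1-\gamma)\mathbb E[\xi_t^2]=-(1-\gamma)\|V_\theta-V_{\theta^*}\|_D^2.\qquad\square$$

## 6 Analysis for the Markov chain observation model

### 6.1 Finite time bounds

**Theorem 1.** *Let Assumption 1 hold, and run Projected TD with $R\ge\|\theta^*\|_2$ for $T\ge1$ steps. Put*
$$G=r_{\max}+2R,\qquad C=\min\{1+12K,\ 5+12\,\tau^{\rm mix}(\alpha_T)\}.$$

*(a) If $\alpha_t=1/\sqrt T$ for all $t$, then*
$$\mathbb E\|V_{\bar\theta_T}-V_{\theta^*}\|_D^2\le\frac{\|\theta_0-\theta^*\|_2^2+CG^2}{2\sqrt T(1-\gamma)}.$$

*(b) If $\alpha_t=\alpha<1/(2\omega(1-\gamma))$ for all $t$, then*
$$\mathbb E\|\theta_T-\theta^*\|_2^2\le e^{-2\alpha(1-\gamma)\omega T}\|\theta_0-\theta^*\|_2^2+\frac{\alpha\,CG^2}{2(1-\gamma)\omega}.$$

*(c) If $\alpha_t=1/(\omega(1-\gamma)(t+1))$ for all $t$, then*
$$\mathbb E\|V_{\bar\theta_T}-V_{\theta^*}\|_D^2\le\frac{CG^2(1+\log T)}{T(1-\gamma)^2\omega}.$$

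Theorem 3 of BRS is this statement with $C$ increased to $9+12\tau^{\rm mix}(\alpha_T)$ in (a) and (b), and to $9+24\tau^{\rm mix}(\alpha_T)$ in (c).

### 6.2 Analysis

Write $x_t=\mathbb E\|\theta_t-\theta^*\|_2^2$ and $v_t=\mathbb E\|V_{\theta_t}-V_{\theta^*}\|_D^2$.

On $\Theta_R$, both $|\delta_t|$ and $|\xi_t|$ are at most $G$. Moreover, $\delta_t$ is $2$-Lipschitz and $\xi_t$ is $1$-Lipschitz. Their product, and hence $h(\cdot,s)$, is therefore $3G$-Lipschitz on $\Theta_R$. Since $\Pi_R$ is non-expansive, we also have $\|\theta_{k+1}-\theta_k\|_2\le\alpha_kG$.

#### 6.2.1 Error decomposition

**Lemma 2.** *For every $t\ge0$, $\ x_{t+1}\le x_t+2\alpha_t\,\mathbb E[h(\theta_t,s_t)]+\alpha_t^2G^2$.*

*Proof.* The projection is non-expansive and fixes $\theta^*$, so
$$\|\theta_{t+1}-\theta^*\|_2^2\le\|\theta_t-\theta^*\|_2^2+2\alpha_t\,\delta_t(\theta_t)\xi_t(\theta_t)+\alpha_t^2G^2 .$$
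Given $s_0,\ldots,s_t$, the product $\delta_t(\theta_t)\xi_t(\theta_t)$ has mean $h(\theta_t,s_t)$. $\square$

#### 6.2.2 Bounding the bias

**Lemma 3.** *For every $t\ge0$,*
$$\mathbb E\big[h(\theta_t,s_t)-\bar h(\theta_t)\big]\le6G^2\sum_{k=0}^{t-1}\alpha_k\,q_{t-1-k}.$$

*Proof.* Let $f_k(s)=h(\theta_{k+1},s)-h(\theta_k,s)$, so that $|f_k|\le3G^2\alpha_k$. With $\pi f_k=\sum_s\pi(s)f_k(s)$, telescoping gives
$$h(\theta_t,s_t)-\bar h(\theta_t)=\big[h(\theta_0,s_t)-\bar h(\theta_0)\big]+\sum_{k=0}^{t-1}\big[f_k(s_t)-\pi f_k\big].$$
The first bracket has mean zero, because $\theta_0$ is fixed and $s_t\sim\pi$. Given $s_0,\ldots,s_{k+1}$, the function $f_k$ is fixed and $s_t$ has law $P^{t-1-k}(s_{k+1},\cdot)$. The $k$th summand therefore has conditional mean
$$\sum_s\big(P^{t-1-k}(s_{k+1},s)-\pi(s)\big)f_k(s)\le2q_{t-1-k}\cdot3G^2\alpha_k.\qquad\square$$

#### 6.2.3 Completing the proof of Theorem 1

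Lemmas 1–3 give
$$x_{t+1}\le x_t-2\alpha_t(1-\gamma)v_t+\alpha_tG^2\eta_t,\qquad \eta_t=\alpha_t+12\sum_{k<t}\alpha_kq_{t-1-k}. \tag{4}$$
Put $C_0=1+12K$ and $\mu=(1-\gamma)\omega\le1$. Since the $q_j$ sum to $K$,
$$\sum_{t<T}\eta_t\le C_0\sum_{t<T}\alpha_t,\qquad\text{and}\qquad \eta_t\le C_0\alpha\ \text{ for a constant step-size }\alpha. \tag{5}$$
We first prove the bounds with $C_0$ in place of $C$. These are the usual SGD calculations (Nemirovski et al., 2009; Lacoste-Julien et al., 2012). In (a) and (c) we use Jensen's inequality, $\mathbb E\|V_{\bar\theta_T}-V_{\theta^*}\|_D^2\le T^{-1}\sum_{t<T}v_t$.

**Part (a).** Divide (4) by $\alpha_t=1/\sqrt T$ and sum to obtain
$$2(1-\gamma)\sum_{t<T}v_t\le\sqrt T\,(x_0+C_0G^2).$$

**Part (b).** By (1), $x_{t+1}\le(1-2\alpha\mu)x_t+\alpha^2C_0G^2$. Since $0<1-2\alpha\mu<1$, iterating yields
$$x_T\le e^{-2\alpha\mu T}x_0+\frac{\alpha C_0G^2}{2\mu}.$$

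**Part (c).** Multiply (4) by $1/\alpha_t=\mu(t+1)$, and apply $(1-\gamma)v_t\ge\mu x_t$ to half of the negative term:
$$(1-\gamma)v_t\le\mu\,t\,x_t-\mu(t+1)x_{t+1}+G^2\eta_t .$$
Summing and using (5) gives $(1-\gamma)\sum_{t<T}v_t\le C_0G^2(1+\log T)/\mu$.

**From $K$ to the mixing time.** Let $\epsilon=\alpha_T$ and $\tau=\tau^{\rm mix}(\epsilon)$. The three bounds are trivial with $2/\epsilon$ in place of $C$: each right side is then at least $G^2$, while each left side is at most $4R^2\le G^2$. Hence they hold with $y=\min\{C_0,2/\epsilon\}$, and it remains to check that $y\le5+12\tau$.

We use the standard submultiplicativity of distance from stationarity (Levin and Peres, 2017). The number $2q_j$ is the $\ell_\infty$ operator norm of $Q_j=P^j-\mathbf 1\pi^\top$, and $Q_{j+\tau}=Q_jQ_\tau$. Hence $q_{j+\tau}\le2\epsilon q_j$. Summing over $j$ gives
$$K\le\tau+2\epsilon K, \tag{6}$$
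so $C_0\le1+12\tau+2\epsilon C_0$. Multiplying by $y/C_0\le1$, we obtain
$$y\le1+12\tau+2\epsilon y\le5+12\tau.\qquad\square$$

## 7 Extension to TD with eligibility traces

### 7.1 Projected TD($\lambda$) algorithm

For $\lambda\in[0,1]$, put
$$\beta=\gamma\lambda,\qquad \kappa=\frac{\gamma-\beta}{1-\beta},\qquad B=\frac{G}{1-\beta}.$$
Projected TD($\lambda$) replaces $\phi(s_t)$ in (2) by the trace $\sum_{i=0}^t\beta^i\phi(s_{t-i})$. Its update directions have norm at most $B$. In this section $\theta^*$ is the TD($\lambda$) fixed point, defined by
$$\sum_{i\ge0}\beta^i\,\mathbb E[\delta_i(\theta^*)\phi(s_0)]=0. \tag{7}$$
Let $\tau^{\rm mix}_\lambda(\epsilon)$ be the least $j\in\mathbb N_0$ with $\max\{m\rho^j,\beta^j\}\le\epsilon$.

### 7.2 Finite time bounds

**Theorem 2.** *Let Assumption 1 hold and $R\ge\|\theta^*\|_2$. Then Projected TD($\lambda$) satisfies parts (a)–(c) of Theorem 1 with $\gamma$, $G$ and $C$ replaced by $\kappa$, $B$ and $9+24\,\tau^{\rm mix}_\lambda(\alpha_T)$.*

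This implies Theorem 4 of BRS, whose three factors are $13+28\tau$, $13+24\tau$ and $13+52\tau$, with $\tau=\tau^{\rm mix}_\lambda(\alpha_T)$. Their condition $T>2\tau$ in part (b) is not needed.

*Proof.* *Step 1: The mean update.* For fixed $\theta$, set $\bar h_i(\theta)=\mathbb E[\delta_i(\theta)\xi_0(\theta)]$ and $c_i=\mathbb E[\xi_i(\theta)\xi_0(\theta)]$. Cauchy–Schwarz gives $|c_i|\le c_0=\|V_\theta-V_{\theta^*}\|_D^2$. By (7),
$$\sum_{i\ge0}\beta^i\bar h_i(\theta)=\sum_{i\ge0}\beta^i(\gamma c_{i+1}-c_i)=-c_0+(\gamma-\beta)\sum_{i\ge0}\beta^ic_{i+1}\le-(1-\kappa)c_0 .$$
On $\Theta_R$ we have $|\bar h_i|\le G^2$. Dropping the terms with $i>t$ therefore changes the left side by at most $GB\beta^{t+1}$.

*Step 2: The bias.* Set $q_j=1$ for $j<0$, and fix $i\le t$. The product $\delta_t(\theta)\xi_{t-i}(\theta)$ is a function $F(\theta,Y)$ of $\theta$ and the window $Y=(s_{t-i},\ldots,s_{t+1})$. It is $3G$-Lipschitz in $\theta$, and for fixed $\theta$ its mean is $\bar h_i(\theta)$.

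Given $s_0,\ldots,s_{k+1}$, the function $F(\theta_{k+1},\cdot)-F(\theta_k,\cdot)$ is fixed and bounded by $3GB\alpha_k$. The conditional law of $Y$ is within total variation $q_{t-i-1-k}$ of its unconditional law. This follows from the Markov property if $t-i\ge k+1$, and is trivial otherwise. Telescoping as in Lemma 3 gives
$$\mathbb E\big[\delta_t(\theta_t)\xi_{t-i}(\theta_t)-\bar h_i(\theta_t)\big]\le6GB\sum_{k<t}\alpha_k\,q_{t-i-1-k}.$$

*Step 3: The recursion.* Expanding the square as in Lemma 2,
$$x_{t+1}\le x_t+2\alpha_t\sum_{i=0}^t\beta^i\,\mathbb E[\delta_t(\theta_t)\xi_{t-i}(\theta_t)]+\alpha_t^2B^2 .$$
Since $GB=(1-\beta)B^2$, Steps 1 and 2 yield the recursion (4), with $\kappa,B$ in place of $\gamma,G$ and with
$$\eta_t=\alpha_t+12\sum_{k<t}\alpha_k\tilde q_{t-1-k}+2(1-\beta)\beta^{t+1},\qquad \tilde q_j=(1-\beta)\sum_{i\ge0}\beta^iq_{j-i}.$$
The new coefficients sum to
$$\tilde K=\sum_{j\ge0}\tilde q_j=(1-\beta)\sum_{i\ge0}\beta^i(K+i)=K+\ell,\qquad \ell=\frac{\beta}{1-\beta}.$$

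The last term of $\eta_t$ sums over $t$ to at most $2$. In (a) and (c) we have $\sum_{t<T}\alpha_t\ge1$, so this term raises the constant in the first inequality of (5) by at most $2$. In (b) it adds at most $2\alpha B^2\le4\alpha B^2/(2(1-\kappa)\omega)$ to the bound on $x_T$. All three bounds therefore hold with the constant $\tilde C=5+12\tilde K$.

*Step 4: The mixing time.* Let $\epsilon=\alpha_T$ and $\tau=\tau^{\rm mix}_\lambda(\epsilon)$. Inequality (6) holds because $q_\tau\le\epsilon$, and $\ell=\sum_{j\ge1}\beta^j\le\tau+\epsilon\ell$. Hence $\tilde C\le5+24\tau+2\epsilon\tilde C$. As in Section 6.2.3, the bounds hold with $\min\{\tilde C,2/\epsilon\}$, which is at most $9+24\tau$. $\square$

## 8 Extension: Q-learning for optimal stopping

Let $u$ and $U$ be the rewards for continuing and for stopping. As in BRS, assume $|u|,|U|\le r_{\max}\le R$. The projected form of the algorithm of Tsitsiklis and Van Roy (1999) is (2) with
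$$\delta_t(\theta)=u(s_t)+\gamma\max\{U(s_{t+1}),V_\theta(s_{t+1})\}-V_\theta(s_t).$$
Its fixed point $\theta^*$ is again defined by (3).

**Corollary 1.** *Theorem 1 holds for this algorithm.*

*Proof.* The map $z\mapsto\max\{U(s_{t+1}),z\}$ is $1$-Lipschitz, so
$$\big(\delta_t(\theta)-\delta_t(\theta^*)\big)\xi_t\le\gamma|\xi_t\xi_{t+1}|-\xi_t^2 .$$
Lemma 1 follows as before. On $\Theta_R$, the new $\delta_t$ is still bounded by $G$ and $2$-Lipschitz, so Section 6.2 applies unchanged. $\square$

## 9 Extension: TD without projection

Lemma 3 needs only second moments of the iterates. Combined with the induction of Mitra (2024), it gives a short proof of the type of bound obtained there and by Srikant and Ying (2019). We return to TD(0).

**Corollary 2.** *Let Assumption 1 hold. Run (2) without projection, with a constant step-size $\alpha\le(1-\gamma)\omega/(8C_0)$, where $C_0=1+12K$. Then the bound of Theorem 1(b) holds with $C=C_0$ and $G^2=4\sigma^2+16x_0$, where $\sigma=r_{\max}+2\|\theta^*\|_2$.*

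*Proof.* Let $G_k=\sigma+2\|\theta_k-\theta^*\|_2$. For every transition, $G_k$ bounds $|\delta|$ and $|\xi|$ at $\theta_k$. Hence $|f_k|\le\alpha G_k(G_k+2G_{k+1})$.

Suppose $\mathbb E[G_k^2]\le G^2$ for all $k\le t$, as is true for $t=0$. By Cauchy–Schwarz, $\mathbb E\max_s|f_k(s)|\le3G^2\alpha$ for $k<t$. Lemmas 2 and 3 then hold at all times up to $t$, so the claimed bound holds at time $t+1$. In particular, $x_{t+1}\le x_0+G^2/16$. Thus $\mathbb E[G_{t+1}^2]\le2\sigma^2+8x_{t+1}\le G^2$, which completes the induction. $\square$

## 10 Conclusions

The Markov chain bounds of BRS follow from the usual SGD calculation and one telescoping sum over past updates. In the noise term of the recursion, dependence replaces the current step-size by a weighted sum of current and past step-sizes, of total weight at most $1+12K$. Our argument controls expectations only. Whether it can also shorten high-probability analyses, such as that of Lee and Orabona (2026), is a question we leave open.

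## References

A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

J. Bhandari, D. Russo and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. arXiv:1806.02450, 2018.

Z. Chen and S. T. Maguluri. Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework. arXiv:2605.31309, 2026.

J. C. Duchi, A. Agarwal, M. Johansson and M. I. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization*, 22(4), 2012.

S. U. Haque and S. T. Maguluri. Stochastic approximation with unbounded Markovian noise: A general-purpose theorem. arXiv:2410.21704, 2024.

S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

W.-C. Lee and F. Orabona. A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak–Ruppert averaging. arXiv:2606.24981, 2026.

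D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

A. Mitra. A simple finite-time analysis of TD learning with linear function approximation. arXiv:2403.02476, 2024.

A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4), 2009.

E. Rio. About the Lindeberg method for strongly mixing sequences. *ESAIM: Probability and Statistics*, 1:35–61, 1997.

R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. arXiv:1902.00923, 2019.

R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3, 1988.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5), 1997.

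J. N. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control*, 44(10), 1999.
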